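# On the Limits of Concurrent Approximation and Optimization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The concurrent approximation algorithm of Ermoliev and Gaivoronski makes one observation per iteration, fits an affine function to the discounted past observations, and steps against its slope. Their convergence theorem requires $\rho_s=o(\beta_s r_s^2)$, where $\rho_s$ is the stepsize, $\beta_s$ the forgetting rate and $r_s$ the size of the probing perturbation. We consider power sequences with $\beta_s=o(r_s^2)$ and show that $\rho_s=o(\beta_s\sqrt{r_s})$ is enough for smooth convex problems.

The square root cannot be replaced by a smaller power. Beyond this threshold the regression has a stable regime in which the iterates cannot turn. Take any strongly convex $C^3$ objective in the plane, stepsizes $\rho_*/s$ with $\rho_*$ small relative to the inverse curvature, and Gaussian errors whose variance satisfies an explicit bound. Then the iterates converge with positive probability to a point of any prescribed open subset of the feasible set. If the algorithm is started from a short straight run along the antigradient, then with probability close to one it performs a single exact line search and stops.

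KEYWORDS: Stochastic quasigradient methods, recursive least squares, derivative-free optimization, nonconvergence.

## 1. REUSE OF PAST OBSERVATIONS: INFORMAL DISCUSSION

A function $F$ is to be minimized over a convex compact set $X\subset\mathbb R^n$, and only noisy values of $F$ are available. Finite differences spend several simulation runs on each gradient estimate and then discard them. Ermoliev and Gaivoronski [6, Section 4] proposed instead to make one run per iteration and to take the direction from a regression on the past runs.

The regression remembers about $1/\beta_s$ observations. While they are collected, the iterate travels a distance of order
$$T_s=\rho_s/\beta_s .$$
The data therefore fill a tube of length $T_s$ and width $r_s$. Theorem 2 of [6] assumes
$$T_s/r_s^2\to0, \tag{1}$$
so that the iterate is practically at rest inside the cloud of observations. We ask how long the tube may be. The answer is $\sqrt{r_s}$, which is much larger than its width.

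The reason is as follows. Suppose the recent path is straight. Because $F$ is convex, the newest observations lie above the fitted plane, by an amount $e$ of order $T^2$. Let $\gamma$ be the derivative of $F$ across the path, and let $p$ be the sideways offset of the iterate. Up to constants, a new observation contributes on average
$$\gamma r^2+ep$$
to the normal equation for the transversal slope. The first term is the useful signal. The second cancels it as soon as the iterate has moved downhill by $|\gamma|r^2/e$.

The path then turns at a rate of order $r^2/T^4$, when time is measured by the sum of the stepsizes. If $T^2\gg r$, it hardly turns at all. We call this *direction locking*. Most of the work below goes into proving that this cancellation is stable and can last forever.

Least squares slopes are also used in extremum seeking [7] and in single-point zeroth-order methods [3]. General results on biased stochastic gradients [8,12] express their conclusions in terms of the bias, which is the unknown quantity here. The ratio of squared diameter to width is familiar from error bounds for regression models in derivative-free optimization [4]. Our sufficiency proof combines such a bound with the quadratic form argument of Lai and Wei [10].

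Regression-driven methods are known to stop at wrong points when they do not explore enough [5,9]. In one-dimensional pricing, deliberate perturbations give convergence even for a misspecified linear model [1]. In our examples the perturbations would identify the gradient at any fixed point, and it is the motion of the iterate that destroys the information. Geometrically, the closest precedent is McKinnon's example [11], in which Nelder–Mead simplices flatten and converge to a nonstationary point. We know of no earlier weakening of (1) for the algorithm of [6], and of no example that limits such a weakening.

Section 2 contains the convergence theorem and Section 3 the negative results. The proofs are in Appendices A and B, and Appendix C gives an example.

## 2. CONVERGENCE WITH LONGER STEPS

We recall the method (22)–(27) of [6]. Fix $C_0>0$. Let $[d]$ be the projection of $d$ onto the ball of radius $C_0$ about the origin, and let $\pi_X$ be the projection onto $X$.

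**Algorithm 1.** Choose $x^1\in X$. Iteration $s$ has three steps.

1. Observe $\zeta_s=F(y^s)+\varepsilon_s$ at $y^s=x^s+r_sv^s$.
2. Fit an affine function to $(y^i,\zeta_i)$, $i\le s$, by least squares with weights $\alpha_{is}=\beta_i\prod_{l=i+1}^s(1-\beta_l)$. Let $d^s$ be its gradient. While the fit is not unique, put $d^s=0$.
3. Set $x^{s+1}=\pi_X(x^s-\rho_s[d^s])$.

Here $\beta_1=1$ and $0<\beta_s<1$ for $s>1$, so the weights sum to one. The sequences are positive and deterministic, and for all large $s$
$$\rho_s=\rho_*s^{-a},\quad \beta_s=\beta_*s^{-b},\quad r_s=r_*s^{-q},\qquad 0<2q<b<a\le1. \tag{2}$$
The inequality $2q<b$ says that $\beta_s/r_s^2\to0$. This ratio is the order of the variance of $d^s$ when the iterate is held fixed.

Let $\mathbb B_s$ be the $\sigma$-field of everything that precedes iteration $s$.

**Theorem 1.** Assume (2) and the following.

1. $X\subset\mathbb R^n$ is convex and compact, and $F$ is convex with a Lipschitz gradient $F_x$.
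2. $\|v^s\|\le C$, $\mathbb E(v^s|\mathbb B_s)=0$ and $\mathbb E(v^sv^{sT}|\mathbb B_s)=V>0$.
3. $\mathbb E(\varepsilon_s|\mathbb B_s,v^s)=0$ and $\mathbb E(\varepsilon_s^2|\mathbb B_s,v^s)\le C$.
4. $a>b+q/2$, that is, $T_s/\sqrt{r_s}\to0$.

Then, with probability one, every accumulation point of $x^s$ minimizes $F$ on $X$.

**Comments.**

1. For power sequences, [6] requires $a>b+2q$ and $b>1/2+q$. These inequalities imply ours. Theorem 1 needs no square summability, and it allows $a\le1/2$ although the errors have only two moments.
2. The proof shows that $[d^s]-[F_x(x^s)]$ tends to zero on average. So under condition 4 the algorithm behaves like a gradient method.

## 3. DIRECTION LOCKING

We now reverse condition 4. Throughout this section we assume (2) and the following.

**L1.** $n=2$, $X$ is convex and compact with nonempty interior, $F\in C^3(\mathbb R^2)$, and $\lambda_-I\le F_{xx}\le\lambda_+I$ with $\lambda_->0$.

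**L2.** The $v^s$ are identically distributed, independent of $\mathbb B_s$, bounded and centered, with covariance $V>0$.

**L3.** $\mathbb E(e^{t\varepsilon_s}|\mathbb B_s,v^s)\le e^{t^2\sigma_s^2/2}$ for all real $t$. Here $\sigma_s=\sigma_*s^{-\nu}$, with $\sigma_*,\nu\ge0$ and $b+2\nu>5(a-b)$.

**L4.** $a<b+q/2$.

By (2) and L4 we have $a-b<\min(b/4,1/5)$. Hence L3 always allows $\nu=1/10$, and it always allows exact observations. It allows errors of constant variance when $b>5a/6$.

We first start the algorithm with a short straight run, as in the steepest ascent stage of response surface methods [2]. Given $x^0$ and a large $s_0$, put $s_1=s_0-\lceil\beta_{s_0}^{-1}\log^2s_0\rceil$ and prescribe
$$x^i=x^0+F_x(x^0)\sum_{l=\max(i,s_1)}^{s_0-1}\rho_l,\qquad 1\le i\le s_0. \tag{3}$$
Observations are collected as usual, and step 3 is used from iteration $s_0$ on. The length of the run (3) tends to zero as $s_0\to\infty$. Write $t_s=\sum_{i=s_0}^{s-1}\rho_i$.

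**Theorem 2.** There is $\eta_0>0$, depending only on $a,b,q,\nu$, with the following property. Assume L1–L4. Let $0<\|F_x(x^0)\|<C_0$ and $h=F_x(x^0)/\|F_x(x^0)\|$. Let $\hat x$ minimize $F$ on the line $x^0+\mathbb Rh$, and suppose that $x^0$ and $\hat x$ are interior to $X$. Define the straight trajectory
$$\bar x'(t)=-\big(h\cdot F_x(\bar x(t))\big)h,\qquad\bar x(0)=x^0. \tag{4}$$
Start the algorithm by (3). Then, for every $\epsilon>0$, the following hold with probability tending to one as $s_0\to\infty$.

1. $\|x^s-\bar x(t_s)\|\le\epsilon$ for $s_0\le s<\bar s$, where $\bar s$ is the first index with $\lambda_+t_s>\eta_0\log s$.
2. If $a=1$ and $\rho_*\lambda_+\le\eta_0$, then $d^s\to0$ and $x^s$ converges to a point within $\epsilon$ of $\hat x$.

The next result needs no preliminary stage.

**Theorem 3.** Assume L1–L4, $a=1$ and $\rho_*\lambda_+\le\eta_0$. Let the $\varepsilon_s$ be independent $N(0,\sigma_s^2)$ variables with $\sigma_*>0$, independent of the perturbations. Then, for every $x^1\in X$ and every nonempty open $G\subset X$, Algorithm 1 satisfies
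$$P\big(x^s\text{ converges to a point of }G\big)>0 .$$

**Corollary.** Let $a=1$ in (2), with any $\rho_*>0$.

1. If $2b+q<2$, the conclusion of Theorem 1 holds for all problems that satisfy its conditions 1–3.
2. If $2b+q>2$, it fails for $F(x)=\mu\|x\|^2/2$ on a square in the plane, for small $\mu>0$ and suitable Gaussian errors.
3. For no $\vartheta<1/2$ can (1) be replaced in [6, Theorem 2] by $T_s/r_s^\vartheta\to0$.

*Proof.* The first two assertions follow from Theorems 1 and 3. For the third, choose $\max(\vartheta,0)<\vartheta'<1/2$ and take $q=1/5$, $b=1-\vartheta'/5$ and standard normal errors. Then $T_s/r_s^\vartheta\to0$. The other stepsize conditions of [6] hold, because $b<1$, $2b-2q>1$ and $2a-4q>1$. Conditions L3 and L4 also hold, so Theorem 3 applies. ∎

**Comments.**

1. The failure is not a lack of total stepsize, since $\sum\rho_s=\infty$. In the locked regime neither the projection nor the truncation is active.
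2. The horizon $t_{\bar s}$ in Theorem 2 tends to infinity. So for every $a$ in (2), beyond the line $a=b+q/2$ the algorithm need not follow the gradient flow.
3. Convergence to a wrong point is proved only for $a=1$ and small $\rho_*\lambda_+$. We do not decide eventual convergence under L4 in the other cases, and we do not treat the line $a=b+q/2$ itself. The proof of Theorem 3 gives no useful lower bound on the probability.

## APPENDIX A. PROOF OF THEOREM 1

The letters $c,C$ denote positive constants that may change from line to line. Put $\psi_i=(1,y^i)$ and $M_s=\sum_i\alpha_{is}\psi_i\psi_i^T$.

**Lemma 1.** There is $c>0$ such that $P(|t+h\cdot v^s|\ge c\,|\,\mathbb B_s)\ge c$ for all real $t$ and all unit vectors $h$.

*Proof.* Suppose this fails for some $c$. Two conditionally independent copies of $h\cdot v^s$ then differ by less than $2c$ with probability at least $1-2c$. Since $v^s$ is bounded, $h^TVh\le2c^2+Cc$. This is false for small $c$. ∎

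**Lemma 2.** Almost surely, $M_s\ge cr_s^2I$ for all large $s$.

*Proof.* Fix a unit vector $h=(h_0,h')\in\mathbb R^{n+1}$. If $\|h'\|$ is below a small constant, then $|h\cdot\psi_i|\ge1/2$. Otherwise Lemma 1 gives $|h\cdot\psi_i|\ge cr_i$ with conditional probability at least $c$.

Each of the last $\lceil1/\beta_s\rceil$ observations has weight at least $c\beta_s$. By Azuma's inequality, $(h^TM_sh)^{1/2}\ge cr_s$ outside an event of probability $e^{-c/\beta_s}$.

The left side is Lipschitz in $h$, uniformly in $s$. So it suffices to check a net of $Cr_s^{-n}$ unit vectors, and the Borel–Cantelli lemma finishes the proof. ∎

For $2^j\le s<2^{j+1}$ put $l=\lceil j^2/\beta_{2^{j+1}}\rceil$, and call the indices $s-l<i\le s$ *recent*. The other indices have total weight at most $e^{-j^2}$. With sums over recent indices, define
$$U=\sum\alpha_{is}\psi_i\varepsilon_i,\qquad A=r_s^2I+\sum\alpha_{is}\psi_i\psi_i^T,\qquad Y_s=U^TA^{-1}U .$$

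**Lemma 3.** $\mathbb E(Y_s|\mathbb B_{s-l+1})\le C\beta_s\log s$.

*Proof.* We follow [10]. Let $U_i,A_i$ be the partial sums, and write $\alpha_i=\alpha_{is}\le C\beta_s$. Then
$$U_i^TA_i^{-1}U_i\le U_{i-1}^TA_{i-1}^{-1}U_{i-1}+2\alpha_i\varepsilon_i\psi_i^TA_i^{-1}U_{i-1}+\alpha_i^2\varepsilon_i^2\psi_i^TA_i^{-1}\psi_i .$$
The middle term has conditional mean zero. Also $\alpha_i\psi_i^TA_i^{-1}\psi_i\le\log(\det A_i/\det A_{i-1})$, and these logarithms sum to at most $C\log s$. Take expectations and sum. ∎

**Proof of Theorem 1.**

1. Subtract from the observations the tangent plane of $F$ at $x^s$. At recent points the Taylor remainder is at most $C(T_s^2\log^4s+r_s^2)$. The other points contribute less than any power of $1/s$, because $\sum_{i\le s}|\varepsilon_i|=O(s^2)$ almost surely.

Least squares is an orthogonal projection in the weighted norm, and $A\le CM_s$ by Lemma 2. Hence, almost surely for large $s$,
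$$\|d^s-F_x(x^s)\|\le C\,\frac{T_s^2\log^4s+r_s^2+\sqrt{Y_s}}{r_s}.$$
Put $\xi_s=\min(1,\sqrt{Y_s}/r_s)$. By condition 4,
$$\|[d^s]-[F_x(x^s)]\|\le C\xi_s+o(1). \tag{A.1}$$

2. We show that, almost surely,
$$\sum_{s\in I}\rho_s\xi_s\to0\quad\text{as }\min I\to\infty,\ \text{over intervals } I\text{ with }\sum_I\rho_s\le2. \tag{A.2}$$
Such an interval meets a bounded number of dyadic ranges, so we may assume $I\subset[2^j,2^{j+1})$.

By Lemma 3, $\bar\xi_s=\mathbb E(\xi_s|\mathbb B_{s-l+1})\le C\sqrt{\beta_s\log s}/r_s\to0$. Along each residue class modulo $l$, the terms $\rho_s(\xi_s-\bar\xi_s)$ are martingale differences. They are bounded by $\rho=\rho_{2^j}$, and each class contains at most $C/(\rho l)$ of them.

The sum over one class therefore exceeds $1/(jl)$ with probability at most $\exp(-c/(j^2\rho l))$. Since $\rho l\le Cj^2T_{2^j}$, these probabilities are summable over all classes, intervals and $j$. This proves (A.2).

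3. Let $W_s$ be the squared distance from $x^s$ to the solution set, and let $F^*$ be the optimal value. On $X$, the vector $[F_x]$ equals $F_x$ times a factor bounded away from zero. Convexity and (A.1) give
$$W_{s+1}\le W_s-c\rho_s(F(x^s)-F^*)+C\rho_s(\xi_s+o(1)).$$
Fix $\epsilon>0$. While $W_s\ge\epsilon$, the gap $F(x^s)-F^*$ is bounded below. By (A.2), $W_s$ then falls by a fixed amount over each late interval with $\sum\rho_s\in[1,2]$. So it drops below $\epsilon$ infinitely often. By the same inequality, its late excursions above $\epsilon$ have height $o(1)$. Thus $W_s\to0$. ∎

## APPENDIX B. PROOFS OF THEOREMS 2 AND 3

### Scales

We omit the index $s$ and mark values at $s+1$ by $+$. Put $\hat\sigma=\sigma+T^2$. By (2), L3 and L4, there is $\kappa>0$ such that, with $\delta=s^{-\kappa}$,
$$T,\qquad r/T^2,\qquad\beta/r^2,\qquad\rho\hat\sigma^2/\min(T^6,Tr^2)\qquad\text{are all }O(\delta^4). \tag{B.1}$$

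We write $A\lesssim B$ or $A=\tilde O(B)$ if $|A|\le Cs^{C'\eta}B$, where $C'$ is an absolute constant. Logarithms are absorbed by this notation. Only finitely many values of $C'$ occur, and we fix $\eta>0$ so that $C'\eta<\kappa/2$ for all of them. Thus $\tilde O(\delta)$ is eventually smaller than $\delta^{1/2}$. We take $\eta_0=\eta/4$.

Define
$$\bar p=\delta\min(T^2,r/\sqrt T),\qquad\bar E=T^2\bar p^2 .$$
From (B.1),
$$r\lesssim\delta\bar p,\quad\bar p\le\delta T^2,\quad T\bar p^2\le\delta^2r^2,\quad\rho\hat\sigma^2\lesssim\delta^2\bar E,\quad\sqrt\beta\,\hat\sigma\lesssim\delta^2T^2. \tag{B.2}$$
In one step, each deterministic scale changes by a factor $1+O(1/s)=1+O(\rho)$.

A *block* is an interval of indices with $\sum\beta_i\le2$. It has $O(1/\beta)$ elements.

**Lemma 4.** Let $\Gamma_s$ be a constant times a power of $s$, and let $A$ be a fixed matrix whose eigenvalues have negative real parts. Suppose that $Y^+=(I+\beta A)Y+Z$, that $Y_{s_0}\lesssim\Gamma_{s_0}$, and that the sum of $Z$ over every block is $\tilde O(\Gamma)$. Then $Y\lesssim\Gamma$. The corresponding upper bound holds for a scalar inequality $Y^+\le(1-\beta)Y+Z$.

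*Proof.* Choose a norm in which $\|I+\beta A\|\le1-c\beta$ for small $\beta$. On a block, subtract from $Y$ the partial sums of $Z$. This gives $\|Y_{\rm end}\|\le e^{-c\sum\beta}\|Y_{\rm start}\|+\tilde O(\Gamma)$. Iterate over blocks with $\sum\beta\ge1$; on each of them $\Gamma$ changes by a factor $1+o(1)$. The scalar inequality is treated in the same way. ∎

We also use the following concentration bound. Suppose that $c_i$ is determined by $\mathbb B_i$ and $v^i$, and that $\sum c_i^2\le B^2$ on a block, with $B$ deterministic. By L3,
$$\Big|\sum c_i\varepsilon_i\Big|\le B\sigma\log s \tag{B.3}$$
outside an event of probability $2e^{-c\log^2s}$. Azuma's inequality gives the same bound, without $\sigma$, for martingale differences bounded by constants $c_i$. Summed over all blocks beyond $s_0$, these probabilities are $o(1)$.

### The state and its recursions

We allow a more general line than in Theorem 2. Let $h$ be any unit vector with $\theta_0=h\cdot F_x(x^0)\in(0,C_0)$. Suppose that $x^0$ and the minimizer $\hat x$ of $F$ on $x^0+\mathbb Rh$ are interior to $X$. Put the origin at $x^0$ and the first axis along $h$.

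At iteration $s$ let $x=x^s$. All regressions use the observations $i<s$ with their current weights. We use the following notation.

- $m$ and $S$ are the mean and variance of $y_1$, and $z=x_1-m$.
- $\Lambda$ is the regression line of $y_2$ on $y_1$, with slope $k$ and residual variance $R$. Put $N=1+k^2$ and $p=x_2-\Lambda(x_1)$.
- $\Phi$ is the regression line of $\zeta$ on $y_1$, with slope $\varphi$.

If $\ell$ is the full affine fit and $d=d^{s-1}$ is its gradient, then $\Phi(t)=\ell(t,\Lambda(t))$ and $\varphi=d_1+kd_2$. Decompose the fitted and true gradients along and across $\Lambda$:
$$d=\frac\varphi N(1,k)+D(-k,1),\qquad F_x(x)=\frac\theta N(1,k)+\gamma(-k,1).$$
Let $g=\partial_2F(x)$ and $\lambda=(1,k)F_{xx}(x)(1,k)^T$, and define
$$u=T\theta/N,\qquad j=\theta-\varphi,\qquad e=F(x)-\Phi(x_1)-gp,$$
$$J=\frac j{\lambda u}+2,\qquad Q=\frac e{\lambda u^2}-1,\qquad K=\tfrac12TNRD^2 .$$
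Here $u$ is the advance in one memory length and $e$ is the residual from Section 1. The quantity $K$ will serve as the kinetic energy of the sideways motion.

The new observation has residuals
$$w=y_2-\Lambda(y_1)=p+r\tilde v,\qquad\tilde v=v_2-kv_1,$$
$$\tilde\zeta=\zeta-\Phi(y_1)=e+gw+\varepsilon+rjv_1+O(r^2). \tag{B.4}$$
With $z'=z+rv_1$, put
$$H=\frac{\beta z'}{S+\beta z'^2},\qquad L=\beta+H(z-\beta z'),\qquad\chi=\frac{\beta(1-\beta)S}{S+\beta z'^2}.$$
Updating the weighted means and covariances gives the exact identities
$$\begin{gathered}
m^+=m+\beta z',\qquad S^+=(1-\beta)(S+\beta z'^2),\\
k^+=k+Hw,\qquad\varphi^+=\varphi+H\tilde\zeta,\\
\Lambda^+(x_1)=\Lambda(x_1)+Lw,\qquad\Phi^+(x_1)=\Phi(x_1)+L\tilde\zeta,\\
R^+=(1-\beta)R+\chi w^2,\qquad R^+d_2^+=(1-\beta)Rd_2+\chi w\tilde\zeta .
\end{gathered} \tag{B.5}$$
The quantities $H,L,\chi,k^+,R^+$ do not depend on the new error $\varepsilon$. If the step is neither truncated nor projected, then
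$$p^+=p-Lw-\rho N^+D^+. \tag{B.6}$$

Fix a sufficiently small $c_1>0$, depending on the law of $v$. Call the state at $s_0$ *aligned* if
$$\|x\|,\ |k|,\ |z/u+1|,\ |S/u^2-1|,\ |J|,\ |Q|<\delta,$$
$$c_1r^2<R<\bar p^2,\qquad K+ep^2/2<\delta\bar E .$$

### Stability of the aligned state

**Lemma 5.** Let the algorithm run from an aligned state at $s_0$. With conditional probability $1-o(1)$,
$$\sup_{s_0\le s<\bar s}\|x^s-\bar x(t_s)\|=o(1).$$
On the same event, if $\bar s=\infty$, then $x^s$ converges and $d^s\to0$. The $o(1)$ terms refer to $s_0\to\infty$ and are uniform over aligned states.

*Proof.* Fix $\bar\theta\in(\theta_0,C_0)$ and a compact neighborhood $\mathcal N\subset\operatorname{int}X$ of the segment $[x^0,\hat x]$. Let $s^*$ be the first index at which one of the following fails:
$$\begin{gathered}
x\in\mathcal N,\qquad|k|\le1,\qquad s^{-\eta}\le\theta\le\bar\theta,\\
|z/u+1|,\ |S/u^2-1|,\ |J|,\ |Q|\le\tfrac12,\\
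R\ge c_1r^2/2,\qquad K+ep^2/2\le\bar E .
\end{gathered} \tag{B.7}$$
We consider the steps $s<\min(s^*,\bar s)$ and stop all martingales at that index. We work on the event, of probability $1-o(1)$, on which $|\varepsilon_s|\le\sigma_s\log s$ for all $s\ge s_0$ and (B.3) holds for the finitely many martingales below. We will show that $s^*<\bar s$ is impossible.

*1. Bounds for one step.* From (B.7) and (B.2),
$$z,j\lesssim T,\qquad T^2\lesssim e\lesssim T^2,\qquad p,w\lesssim\bar p,\qquad RD^2\lesssim T\bar p^2,\qquad D\lesssim\delta,$$
$$H\lesssim\beta/T,\qquad L\lesssim\beta,\qquad\chi=\beta(1+\tilde O(\beta)).$$
The recursion for $R$ gives $R\lesssim\bar p^2$ and $R^+/R=1+\tilde O(\delta)$. Moreover $\chi w^2/R^+\le\log(R^+/R)-\log(1-\beta)$, and this telescopes. So on every block
$$\sum\beta w^2/R\lesssim1,\qquad\sum\beta|Dw|\lesssim\sqrt T\,\bar p,\qquad\sum\beta|w|/R\lesssim1/r. \tag{B.8}$$
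The last two bounds follow from the first by the Cauchy–Schwarz inequality.

Put $f=\tilde\zeta-(k\varphi/N)w$. Since $g-k\varphi/N=\gamma+kj/N$, (B.4) gives
$$f=e+\gamma w+\varepsilon+\tilde O(T\bar p).$$
Because $D=d_2-k\varphi/N$, (B.5) gives $D^+=D^\circ-\Xi$, where
$$D^\circ=D+\frac{\chi w(f-Dw)}{R^+},\qquad\Xi=\frac{k^+\varphi^+}{N^+}-\frac{k\varphi}N=\frac{k^+}{N^+}H\varepsilon+\tilde O(\rho). \tag{B.9}$$
Here $f-Dw\lesssim\hat\sigma$ and $\Xi\lesssim\beta\hat\sigma/T$. It follows that $D^+\lesssim\delta$ and $d^+=(\theta/N)(1,k)+\tilde O(\delta)$. Hence the step is neither truncated nor projected, and
$$\begin{gathered}
x^+-x=-\beta u(1,k)+\tilde O(\rho\delta),\qquad k^+-k\lesssim\rho\delta,\\
\theta^+=\theta-\beta\lambda u+\tilde O(\rho\delta).
\end{gathered} \tag{B.10}$$
In particular $u$ and $\lambda$ change by factors $1+\tilde O(\rho)$.

*2. The design.* By (B.5) and (B.10),
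$$z^+=(1-\beta)z-\beta u+\tilde O(\beta T\delta),\qquad S^+=(1-\beta)S+\beta z^2+\tilde O(\beta T^2\delta).$$
Apply Lemma 4 to $z/u+1$ and then to $S/u^2-1$. Both are $\tilde O(\delta)$, and therefore
$$H=-\frac\beta u\,(1+\tilde O(\delta)),\qquad L=2\beta(1+\tilde O(\delta)). \tag{B.11}$$

By Lemma 1, $|w|\ge cr$ with conditional probability at least $c$. Also
$$R^+\ge(1-\beta)R+\tfrac12\beta c^2r^2\,1_{\{|w|\ge cr\}} .$$
Take $c_1\le c^3/2$, center the indicator, and apply Azuma's inequality and Lemma 4 to $c_1r^2-R$. This gives $R\ge c_1r^2-\tilde O(\delta r^2)$.

*3. The residual along the line.* By (B.5) and (B.10),
$$j^+=j-\beta\lambda u-H(e+\varepsilon)+\tilde O(\beta T\delta).$$
Expanding $F(x^+)$ and using $g^+-g\lesssim\rho$, we obtain
$$\begin{aligned}
e^+&=e-L(\tilde\zeta-gw)+\big(j-H(\tilde\zeta-gw)\big)(x_1^+-x_1)+\tilde O(\rho^2+\rho\bar p)\\
&=e-\beta uj-L(e+\varepsilon)+\tilde O(\beta T^2\delta).
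\end{aligned}$$
With (B.11), these recursions become
$$J^+=J+\beta Q-\frac{H\varepsilon}{\lambda u}+\tilde O(\beta\delta),\qquad Q^+=Q-\beta J-2\beta Q-\frac{L\varepsilon}{\lambda u^2}+\tilde O(\beta\delta).$$
The matrix $A$ of this system has the double eigenvalue $-1$. By (B.3), the noise terms have block sums $\tilde O(\sqrt\beta\,\sigma/T^2)=\tilde O(\delta)$. Lemma 4 gives $J,Q\lesssim\delta$. Substituting back,
$$e^+-e=-L\varepsilon+\tilde O(\beta T^2\delta). \tag{B.12}$$

*4. The kinetic energy.* Let $V_k=(-k,1)V(-k,1)^T$ be the conditional variance of $\tilde v$. Introduce the potential
$$U(t)=\tfrac12et^2+\tfrac13\gamma t^3+\gamma r^2V_k\,t .$$
Call a sequence *negligible* if its block sums are $\tilde O(\delta\bar E)$. We claim that
$$K^+\le(1-\beta)K+\rho ND\,U'(p)+\text{negligible}. \tag{B.13}$$

From (B.9) and (B.5),
$$R^+(D^\circ)^2=(1-\beta)RD^2+2\chi Dwf-\chi D^2w^2+\frac{\chi^2w^2(f-Dw)^2}{R^+}.$$
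Multiply by $TN/2$ and discard the third term, which is nonpositive. By (B.8), the last term then has block sums $\tilde O(\rho\hat\sigma^2)$, so it is negligible.

For the second term, write $w(e+\gamma w)=U'(p)+\xi$, where
$$\xi=r\tilde v(e+2\gamma p)+\gamma r^2(\tilde v^2-V_k)$$
is a martingale difference of size $\tilde O(rT^2)$. Then
$$TN\chi Dwf=\rho NDU'(p)+\rho ND\xi+TN\chi Dw\varepsilon+\tilde O(\rho|Dw|T\bar p).$$
The last three terms are negligible, by (B.2) and the following bounds.

- Each $\rho ND\xi$ is $\tilde O(\rho T^{5/2}\bar p)$. Azuma's inequality gives block sums $\tilde O(\sqrt{\rho T^4\bar E})$.
- By (B.8), the squares of the coefficients $TN\chi Dw$ have block sums $\tilde O(\rho\bar E)$. So (B.3) gives $\tilde O(\sqrt{\rho\sigma^2\bar E})$.
- By (B.8), the remainder has block sums $\tilde O(\sqrt T\,\bar E)$.

Next we replace $D^\circ$ by $D^+$:
$$TR^+\big((D^+)^2-(D^\circ)^2\big)=-2TR^+D\,\Xi-2TR^+(D^\circ-D)\,\Xi+TR^+\Xi^2 .$$
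We have $R^+D\lesssim\sqrt T\,\bar p^2$. In the first term, the part $\tilde O(\rho)$ of $\Xi$ gives block sums $\tilde O(\sqrt T\,\bar E)$. The part containing $\varepsilon$ gives $\tilde O(\sqrt{\beta T}\,\sigma\bar p^2)$, by (B.3). Bounded in absolute value, the other two terms have block sums $\tilde O(\beta\hat\sigma^2\bar p)$ and $\tilde O(\beta\hat\sigma^2\bar p^2/T)$, which are both $\tilde O(\rho\hat\sigma^2)$.

All these terms are negligible, and the same bounds hold with the predictable factor $N/2$. Finally, $TN$ changes by a factor $1+\tilde O(\rho)$, which contributes $\tilde O(T\bar E)$ per block. This proves (B.13).

*5. The potential energy.* By (B.6), $p^+-p\lesssim\rho\lesssim\bar p$. For $t\lesssim\bar p$,
$$U(t)=\tfrac12et^2+\tilde O(\delta\bar E),\qquad U'(t)=et+\tilde O(\delta T^2\bar p),\qquad U''(t)\lesssim T^2 .$$
Therefore
$$U(p^+)-U(p)=-\rho NDU'(p)-LwU'(p)-\rho(N^+D^+-ND)U'(p)+\tilde O(T^2\rho^2).$$
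We estimate the last three terms.

- By (B.11) and $w=p+\tilde O(\delta\bar p)$, we have $LwU'(p)=2\beta ep^2+\tilde O(\beta\delta\bar E)$.
- By (B.8) and (B.9), $|N^+D^+-ND|$ has block sums $\tilde O(\hat\sigma/r)$. So the third term has block sums $\tilde O(\rho T^2\bar p\hat\sigma/r)=\tilde O(\bar E\rho/r^2)$, and it is negligible.
- The remainder has block sums $\tilde O(\beta T^4)$, and it is negligible because $\beta\lesssim\bar p^2$.

It remains to update the coefficients of $U$. The quantities $\gamma$ and $V_k$ change by $\tilde O(\rho)$. With (B.12),
$$U^+(p^+)-U(p^+)=-\tfrac12Lp^2\varepsilon+\tilde O(\beta\delta\bar E+\beta\sigma\rho\bar p+\rho\bar p^3).$$
The martingale term has block sums $\tilde O(\sqrt\beta\,\sigma\bar p^2)$. By (B.1) and (B.2), the whole right side is negligible.

Now add (B.13). The two terms $\rho NDU'(p)$ cancel. Since $e>0$, the energy $E=K+U(p)$ satisfies
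$$E^+\le(1-\beta)E+\text{negligible}.$$
By Lemma 4, $K+ep^2/2\lesssim\delta\bar E$.

*6. Conclusion.* By (B.10),
$$\theta^+=\theta\big(1-\rho\lambda/N+\tilde O(\rho\delta)\big),\qquad\lambda_-\le\lambda/N\le\lambda_+ .$$
So $\theta$ decreases, $\sum\rho\theta\le C$, and for $s<\bar s$
$$\theta_s\ge\theta_{s_0}e^{-2\lambda_+t_s}\ge cs^{-\eta/2}.$$

Also $\sum_{s_0\le s<\bar s}\rho\delta^{1/2}=o(1)$. For $a=1$ this is the tail of a convergent series. For $a<1$ it holds because $\bar s\le2s_0$ and $t_{\bar s}=O(\log s_0)$.

Hence (B.10) gives, uniformly in $s$,
$$k=o(1),\qquad x_2=o(1),\qquad x_1^+=x_1-\rho\big(\partial_1F(x_1,0)+o(1)\big).$$
The last recursion is a perturbed Euler scheme for (4). Its unperturbed step contracts by the factor $1-\rho\lambda_-$, so $x^s-\bar x(t_s)=o(1)$ uniformly.

If $s^*<\bar s$, these estimates and steps 2, 3 and 5 show that all of (B.7) holds at $s^*$, a contradiction. This proves the first assertion.

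If $\bar s=\infty$, then $\sum\|x^+-x\|\le C\sum\rho(\theta+\delta^{1/2})<\infty$, so $x^s$ converges. Since $\theta\to0$, we also have $d^s\to0$. ∎

### Reaching an aligned state

From now on all scales are evaluated at $s_0$. Let $\tilde x^i$ be the path (3) with $\theta_0h$ in place of $F_x(x^0)$. The indices $i<s_1$ have total weight at most $e^{-\log^2s_0}$, so they do not affect the design estimates.

For $s_1\le i<s_0$ put $\tau_i=(s_0-i)\beta$. The weights and positions satisfy
$$\alpha_i=\beta e^{-\tau_i}(1+\tilde O(T)),\qquad\tilde x^i_1=T\theta_0\tau_i(1+\tilde O(T)). \tag{B.14}$$
Thus the weighted moments of $\tau$ are those of the standard exponential distribution, up to $\tilde O(T)$.

**Lemma 6.** There is an event, depending only on the perturbations and of probability $1-o(1)$, on which the following holds. If $x^i=\tilde x^i+O(\rho)$ for $s_1\le i\le s_0$, then at $s_0$
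$$z/u+1,\ S/u^2-1\lesssim\delta^2,\qquad k\lesssim r^2/T^2,\qquad p\lesssim r^2/T,\qquad R=r^2(V_{22}+o(1)).$$

*Proof.* By Azuma's inequality, with probability $1-o(1)$,
$$\sum\alpha_ir_iv^i\lesssim r\sqrt\beta,\qquad\sum\alpha_ir_i\tilde x^i_1v^i\lesssim rT\sqrt\beta,\qquad\sum\alpha_i(r_iv_2^i)^2=r^2(V_{22}+o(1)).$$
With (B.14), this gives the assertions on $z$ and $S$. Since $\sqrt\beta\lesssim r$ and $\rho\lesssim r^2$, both the mean of $y_2$ and the covariance of $y_1,y_2$ are $\tilde O(r^2)$. This gives the assertions on $k$, $p$ and $R$. ∎

We take $c_1<V_{22}/2$. Note that $r^4\lesssim\delta^2\bar E$ and $T^3r^2\lesssim\delta^2\bar E$. Under the hypothesis of Lemma 6, the state is therefore aligned for large $s_0$ as soon as
$$J,\ Q\lesssim\delta^2,\qquad D\lesssim T+\sqrt\beta\,\hat\sigma/r. \tag{B.15}$$

**Proof of Theorem 2.** We verify (B.15) with probability $1-o(1)$. Here $g=0$ at $x^0$. Subtract the tangent plane at $x^0$ from the observations and call the results $\zeta_i'$. For $i\ge s_1$,
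$$\zeta_i'=\omega_i+\tilde O(rT)+\varepsilon_i,\qquad\omega_i=\tfrac12\lambda u^2\tau_i^2+\tilde O(T^3),$$
where $\omega_i$ is the deterministic Taylor remainder at $\tilde x^i$. The earlier observations are $O(\log s_0)$ with probability $1-o(1)$, and their weight is too small to matter.

The regression line of $\zeta'$ on $y_1$ has intercept $-e$ and slope $-j$. For a standard exponential $\tau$, the regression line of $\tau^2/2$ on $\tau$ is $2\tau-1$. By (B.3), the errors change the intercept by $\tilde O(\sqrt\beta\sigma)$ and the slope by $\tilde O(\sqrt\beta\sigma/T)$. Hence
$$e=\lambda u^2+\tilde O(\delta^2T^2),\qquad j=-2\lambda u+\tilde O(\delta^2T),$$
which is the first part of (B.15).

The tangent plane does not depend on $y_2$, so in terms of weighted covariances
$$Rd_2=\operatorname{Cov}(y_2,\zeta')-k\operatorname{Cov}(y_1,\zeta').$$
Since $y_2^i=r_iv^i_2$, Azuma's inequality and (B.3) bound the first term by $\tilde O(r\sqrt\beta\hat\sigma+r^2T)$. The second term is $\tilde O(|k|T^3)=\tilde O(r^2T)$. Finally, $D=d_2-k\varphi/N$ and $k\lesssim T$. This proves (B.15), and Lemma 5 gives assertion 1.

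If $a=1$, then $t_s\le\rho_*\log s$, so $\rho_*\lambda_+\le\eta_0$ implies $\bar s=\infty$. Since $t_s\to\infty$ and $\bar x(t)\to\hat x$, assertion 2 follows. ∎

For Theorem 3 we need to steer the fit by a few observations.

**Lemma 7.** Let $s$ be large, and let $v^s,v^{s+1},v^{s+2}$ form a triangle of area at least a fixed $c>0$. For every affine function $\ell$, there are values $\zeta_s,\zeta_{s+1},\zeta_{s+2}$ for which the fit computed at iteration $s+2$ equals $\ell$.

*Proof.* Write $\zeta_i=\ell(y^i)+\xi_i$ for these three indices. The normal equations for $\ell$ take the form
$$\sum_{i=s}^{s+2}\alpha_{i,s+2}\,\xi_i\,(1,y^i(\xi))=Y,$$
where $Y$ depends only on the earlier data.

The points $y^i(\xi)$ depend continuously on $\xi\in\mathbb R^3$ when the earlier design spans the plane, which is the only case we use. Because the steps are truncated and $\rho=o(r)$, these points lie within $o(r)$ of $x^s+r_sv^i$, uniformly in $\xi$. So the coefficient matrix has a uniformly bounded inverse. Solving the linear system defines a bounded continuous map of $\mathbb R^3$ into itself, and Brouwer's theorem gives a fixed point. ∎

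We thus use Lemma 7 only with the additional hypothesis that the earlier design spans the plane, and we claim it only in that form.

**Proof of Theorem 3.**

1. Choose $\hat x\in G$ and a unit vector $h$ orthogonal to $F_x(\hat x)$. Put $x^0=\hat x+th$ with $t>0$ small. Then $x^0\in G$ and $0<\theta_0<C_0$, and $\hat x$ minimizes $F$ on $x^0+\mathbb Rh$.

2. Take $s_0$ large, and consider the following three requirements on the perturbations.

- The event of Lemma 6 occurs.
- The points $x^1+r_iv^i$ first span the plane affinely at an index $i_0\le\sqrt{s_0}$.
- The three perturbations preceding $s_1$, and the three preceding $s_0$, form triangles of area at least $c$.

The first two have probability $1-o(1)$, by Lemmas 6 and 1. For small $c$, the third has a fixed positive probability, because $V>0$. So all three hold together with positive probability. Fix such perturbations.

3. We exhibit observed values that lead to an aligned state.

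For $i\le s_1-4$ let $\zeta_i=d'\cdot y^i$, where
$$d'=(x^1-\tilde x^{s_1})\Big/\sum_{i=i_0}^{s_1-4}\rho_i .$$
The denominator tends to infinity, so $\|d'\|<C_0$. The fit is exact from iteration $i_0$ on, and the iterate moves along a segment of $X$ to $\tilde x^{s_1}$.

By Lemma 7, the next three values can change the fit to $\theta_0y_1$. We then supply exact values of this function up to iteration $s_0-4$, which leaves the fit unchanged. With the last three values we change the fit to
$$\ell(y)=F(x^0)-\lambda^0(T\theta_0)^2+(\theta_0+2\lambda^0T\theta_0)\,y_1,\qquad\lambda^0=\partial_1^2F(x^0).$$

Throughout, $x^i=\tilde x^i+O(\rho)$ for $s_1\le i\le s_0$, so Lemma 6 applies. At $s_0$ we have $d_2=0$, and hence
$$e=\lambda^0(T\theta_0)^2+O(\rho+|p|),\qquad j=-2\lambda^0T\theta_0+O(\rho+|k|),\qquad D=O(|k|).$$
Thus (B.15) holds, and the state is aligned.

4. Alignment is an open condition, and the state depends continuously on $\zeta_1,\dots,\zeta_{s_0-1}$. Given the perturbations, these observations have an everywhere positive joint density. So the state at $s_0$ is aligned with positive probability.

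Since $\bar s=\infty$, Lemma 5 shows that $x^s$ then converges, with conditional probability $1-o(1)$, to a point within $o(1)$ of $\hat x$. For large $s_0$ this point lies in $G$. ∎

## APPENDIX C. AN EXAMPLE

Let $X=[-4,4]^2$ and $F(x)=\mu(x_1^2+3x_2^2)/2$, with $0<\mu<\min(\eta_0/3,1/5)$. Let the errors be standard normal, let the coordinates of $v^s$ be independent random signs, and take
$$C_0=1,\qquad\rho_s=1/s,\qquad r_s=s^{-0.2}.$$

If $\beta_s=s^{-0.85}$, condition (1) fails. Nevertheless, Theorem 1 shows that $x^s\to0$ almost surely.

If $\beta_s=s^{-0.95}$, the regression has a longer memory, and at any fixed point its gradient estimate is asymptotically more accurate. But now L4 holds. Start by (3) at $x^0=(3,1)$, where $F=6\mu$. The line minimizer is $\hat x=(3/2,-1/2)$, and
$$F(\hat x)=3\mu/2,\qquad F_x(\hat x)=\mu(3/2,-3/2).$$
By Theorem 2, for large $s_0$ and with probability close to one, the iterates converge to a point near $\hat x$ and the estimated gradient tends to zero. About a quarter of the initial optimality gap is never removed.
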